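# The expressiveness of data transformation: A short proof by division

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper gives a short proof of the expressiveness theorem for Phan and Witten's function discovery language. The main step is division of a polynomial by a linear factor. It shows that reciprocals and divided differences reduce exactly the rational functions to constants, and that a function on an irreducible conic can be transformed to a rational function. (A reducible conic is split into lines.) The same step identifies the functions on an interval that become rational after repeated differentiation. The published list of these functions omits the logarithms of irreducible quadratics, so we prove a corrected version and show that the correction is necessary. The techniques are classical, and the contribution is a shorter route through them.

Keywords: Function discovery, data transformation, rational functions

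## 1 Introduction

The method of data transformation describes a function by a sequence of operations that reduces it to a recognizable pattern. Its theory rests on knowing which functions have such a description. Phan and Witten address this question for the language $\mathcal L$ of their system LINUS [6, 7]. Their answer, which we call the *expressiveness theorem*, consists of Propositions 2–5 of [7]. It concerns rational functions, quadratic relations, repeated integrals of rational functions, and closure under logarithms, inverses and two kinds of differential equation.

Their proofs of the first three parts use three different devices. The first is a reduction that branches on the degrees of numerator and denominator. The second is a list of six coefficients, to be checked by expansion. The third is a real partial fraction expansion, followed by repeated integrations that are left to the reader.

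This paper replaces all three by division by $x-a$. It offers: (1) A proof for rational functions that repeats one fixed step and never compares the two degrees; (2) A proof for quadratic relations that computes no coefficients; and (3) A complete proof for repeated integrals, on an open interval, that needs only one further identity. The third result is false as printed in [7], and we prove it with the missing terms restored. No result of [7] is assumed.

Section 2 recalls the language and illustrates the argument. Section 3 states the theorem and compares the proof with earlier ones. Section 4 summarizes, and the Appendix contains the proofs.

## 2 Description language and proof method

### 2.1 The description language

| Name | Image of an example $(x,y)$ |
|---|---|
| Function inverse, $Inv$ | $(y,\ x)$ |
| Reciprocal, $R$ | $(x,\ 1/y)$ |
| Logarithm, $L$ | $(x,\ \log\lvert y\rvert)$, where $y$ has constant sign |
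| Differentiation, $D$ | $(x,\ dy/dx)$ |
| Factoring, $F_a$ | $(x,\ (y-b)/(x-a))$, where $b$ is the function's value at $a$ |

Table 1: The transformations of [7]

A *description* is a pair $(\mathcal T,\ v+c)$, where $\mathcal T$ is a composition of transformations from Table 1 and $c$ is a real constant. It describes $y=f(x)$ if the pairs $(u,v)=\mathcal T(x,y)$ satisfy $v+c=0$. A function that has a description is *expressible*. A star denotes any finite sequence, possibly empty, of the transformations indicated.

We call $a$ the *node* of $F_a$. A node is *admissible* if the function being transformed is finite there. Each use of $D$ also records an initial value, which we omit from the notation.

**A formal interpretation**

As in [7], a description abbreviates a system of equations whose formulas may be simplified. In particular, $R$ and $F_a$ act on rational functions with cancellation allowed. They are undone by $g\mapsto 1/g$ and $g\mapsto b+(x-a)g$. Derivatives are taken on an open interval throughout which they exist.

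Descriptions combine by substitution. If $\mathcal T$ takes examples of $f$ to examples of $g$, and $(\mathcal T',\ v+c)$ describes $g$, then $(\mathcal T'\circ\mathcal T,\ v+c)$ describes $f$.

### 2.2 The method of division

A polynomial that vanishes at $x=a$ is divisible by $x-a$, and the quotient has lower degree. For rational functions this has the following consequence.

**Proposition 1** *Let $p$ and $q\ne0$ be real or complex polynomials of degree at most $n$, and let $a$ be admissible for $p/q$. Then $F_a(p/q)=\tilde p/q$, where $\tilde p$ is a polynomial of degree less than $n$.*

Here the zero polynomial has degree $-\infty$. The point is that $F_a$ keeps the denominator and lowers the degree bound on the numerator. Since $R$ exchanges the two, doing $R\circ F$ twice lowers the bound on both.

**An illustration**

The running example of [7] is $y=\log(x^2+2)+x+1$. Its derivative is $(x^2+2x+2)/(x^2+2)$. Applying $R\circ F_a$ with $a=0,0,1,0$ in turn gives

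$$\frac{x^2+2x+2}{x^2+2}\ \mapsto\ \frac{x^2+2}{2}\ \mapsto\ \frac{2}{x}\ \mapsto\ \frac{x}{-2}\ \mapsto\ \frac{-2}{1}.$$

The degree bound is 2 at the start, 1 after two steps, and 0 after four.

## 3 Analysis of expressiveness

Propositions 2–5 carry the same numbers as their counterparts in [7].

### 3.1 Basic claims

**Proposition 2** *A function has a description $(\{R,F\}^*,\ v+c)$ if and only if it is rational. If its numerator and denominator have degree at most $n$, then repeating $R\circ F$ at any admissible nodes reaches a constant within $2n$ steps.*

The second sentence makes precise a note in [7] that $R$ and $F$ can simply be alternated.

**Proposition 3** *Let $y=f(x)$ satisfy $Q(x,y)=0$, where $Q$ is a nonzero real polynomial of total degree at most 2, and let $a$ be any point of the domain of $f$. There are polynomials $h_1,h_2$ of degree at most 2, not both zero, such that all pairs $(u,v)=Inv\circ F_a(x,y)$ with $x\neq a$ satisfy*

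$$h_1(u)v+h_2(u)=0.$$

*If $Q$ is an irreducible quadratic over the reals, these pairs are examples of the rational function $v=-h_2(u)/h_1(u)$. Otherwise the examples of $f$ lie on at most two lines, and on each line $f$ is already a polynomial of degree at most 1.*

No continuity is assumed. The last case is not mentioned in [7], but it has to be separated: for $f(x)=x$, the transformation $F_a$ produces a constant, which has no inverse function.

### 3.2 Classes of transcendental functions

**Proposition 4** *A real function on an open interval $I$ has a description $(\{R,F\}^*\circ D^*,\ v+c)$ if and only if it is the sum of a real rational function with no pole in $I$ and finitely many terms of the forms*

$$\gamma x^n\log(ax+b),\qquad \gamma x^n\arctan(ax+b),\qquad \gamma x^n\log h(x).$$

*Here $a,b,\gamma$ are real, $n\ge0$ is an integer, $h$ is a positive irreducible real quadratic, and $ax+b>0$ on $I$ in terms of the first form.*

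The statement in [7] writes the rational function in partial fractions, which is only a difference of notation. It also lacks the terms of the third form, which is an error. Proposition 6 below gives a counterexample.

**Proposition 5** *Let $g$ be expressible. Then $y=f(x)$ is expressible in each of these cases:*

1. *It satisfies $g(X)=Y$ or $g(Y)=X$, where $X$ is $x$ or $\log x$, and $Y$ is $y$ or $\log y$.*
2. *It satisfies $y'=yg(x)$ on an interval where $y\ne0$, or $y'=g(y)$ on an interval where $y'\neq0$.*

The first case contains the seven relations listed in [7]. The nonvanishing conditions in the second are also needed for the sequences used there to be defined. Constant solutions are described by the empty sequence.

**Proposition 6** *On every open interval, $\log(x^2+2)+x+1$ has a description $(\{R,F\}^*\circ D,\ v+c)$, but it is not the sum of a rational function and terms of only the first two forms in Proposition 4.*

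### 3.3 Relation to other proofs

The step $R\circ F_a$ sends $f$ to $(x-a)/(f-f(a))$. This is the step of Thiele's continued fraction [9], whose termination for rational functions is classical [5]. Derevyagin [3] gives a recent account of the construction, and Salazar Celis [8] shows how to order the nodes so that it does not break down. The division in Proposition 1 is also used in [7]. Taking the steps in pairs removes the assumption made there on which degree is larger, and the case distinction that follows each division.

Proposition 3 is the classical parametrization of a conic by the slopes of chords through one of its points; see Hardy [4]. Phan and Witten use the same parameter. Their six coefficients are unnecessary, because only the degrees of $h_1$ and $h_2$ matter.

For Proposition 4, the use of complex roots is also classical [4], and our removal of one pole at a time is the usual existence argument for partial fractions. The closest work is that of Amdeberhan, Koutschan, Moll and Rowland [1]. They obtain closed forms for the repeated integrals of the logarithm of a polynomial from its complex roots, and the terms $x^n\log(1+x^2)$ appear in their formulas. Chen [2, Theorem 3.7] shows that all repeated integrals of a rational function are elementary, using an operator identity and the classical integration theorem. Our proof needs no closed form and assumes neither of those results. It shows that one space of functions is closed under a single integration.

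The proof of Proposition 5 is essentially that of [7], and is included for completeness.

**Remarks**

The simplification claimed here is for the expressiveness theorem as a whole, of which we know no shorter proof. For Proposition 2 taken alone the gain is modest, since the underlying descent is classical and already short. Propositions 1–5 use only polynomial division, the existence of complex roots, and elementary calculus. Residues are used only for the counterexample.

## 4 Summary

Division by $x-a$ accounts for the three substantial parts of the expressiveness theorem. It lowers the degree of a rational function in two steps, it makes a quadratic relation linear in $x$, and it lowers the order of a pole in an integrand. Carrying out the last argument in full also supplies the terms $x^n\log h$ that the original classification omits.

## Appendix

**Proposition 1** *(The division step.)*

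PROOF: Let $b$ be the value of $p/q$ at $a$. The polynomial $p-bq=(p/q-b)\,q$ vanishes at $a$ and has degree at most $n$. Hence $\tilde p=(p-bq)/(x-a)$ is a polynomial of degree less than $n$, and $F_a(p/q)=\tilde p/q$. $\square$

**Proposition 2** *(Rational functions.)*

PROOF: Constants are rational, and undoing $R$ or $F_a$ preserves rationality. So every function described is rational.

Conversely, let $p$ and $q$ have degree at most $n$. Repeat $R\circ F$, stopping as soon as the function is constant. This is always possible, since a rational function has only finitely many poles and $F$ sends only constants to zero. By Proposition 1, two steps give

$$p/q\ \mapsto\ q/\tilde p\ \mapsto\ \tilde p/\tilde q,$$

where both $\tilde p$ and $\tilde q$ have degree less than $n$. A constant is therefore reached within $2n$ steps. $\square$

**Proposition 3** *(Quadratic relations.)*

PROOF: Put $b=f(a)$. The polynomial $Q(x,\ b+(x-a)u)$ has degree at most 2 in each of $x$ and $u$, and it vanishes identically in $u$ when $x=a$. Dividing by $x-a$ gives

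$$Q\bigl(x,\ b+(x-a)u\bigr)=(x-a)\bigl(h_1(u)x+h_2(u)\bigr),\tag{1}$$

where $h_1,h_2$ have degree at most 2. They are not both zero, since otherwise $Q$ would vanish at every point with $x\ne a$. For a transformed example we have $u=(y-b)/(x-a)$ and $v=x$. The left side of (1) is then $Q(x,y)=0$, so $h_1(u)v+h_2(u)=0$.

If $h_1(u)=0$ at such an example, then $h_2(u)=0$ too. By (1), $Q$ vanishes on the whole line $y=b+(x-a)u$, so $y-b-(x-a)u$ divides $Q$. This cannot happen for an irreducible quadratic, and in that case $v=-h_2(u)/h_1(u)$ at every transformed example. In the remaining case $Q$ is linear or a product of two linear factors, so the examples lie on at most two lines. A vertical line contains at most one example. $\square$

**Proposition 4** *(Repeated integrals.)*

PROOF: By Proposition 2, $f$ has a description of the given form if and only if some derivative $f^{(k)}$, $k\ge0$, is rational on $I$.

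Let $K$ be the set of complex rational functions with no pole in $I$. For each complex number $\alpha=s+it$ outside $I$, define on $I$

$$\lambda_\alpha(x)=\log|x-\alpha|+i\arctan\frac{x-s}{t},$$

omitting the second term when $t=0$. Then $\lambda_\alpha'=1/(x-\alpha)$. Let $W$ be the space of finite sums $r+\sum P_\alpha\lambda_\alpha$, where $r\in K$ and the $P_\alpha$ are complex polynomials.

The class in the proposition consists exactly of the real parts of members of $W$. Indeed, $\log|x-\alpha|$ is $\log(\pm(x-\alpha))$ when $t=0$ and $\frac12\log((x-s)^2+t^2)$ otherwise, so each real part has the stated form. In the other direction, suppose $a\ne0$, since $a=0$ gives only constants. Up to additive constants, $\log(ax+b)$, $\arctan(ax+b)$ and $\log h$ are the real parts of $\lambda_{-b/a}$, $-i\lambda_{(i-b)/a}$ and $2\lambda_\alpha$, where $\alpha$ is a root of $h$.

Both halves of the proposition now follow from the product rule

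$$(P\lambda_\alpha)'=P'\lambda_\alpha+\frac{P}{x-\alpha},\tag{2}$$

whose last term lies in $K$.

First, (2) shows that each differentiation of a member of $W$ lowers the degree of every nonzero $P_\alpha$. Some derivative therefore lies in $K$, and its real part is rational. So every function in the class has a description.

Second, we claim that every member of $W$ has a primitive in $W$. Every polynomial is some $P'$, so by (2) it suffices to treat $r\in K$. We use induction on the degree of its reduced denominator. Polynomials have polynomial primitives. Any other $r$ has a pole $\alpha\notin I$, so $r=g/(x-\alpha)^j$ with $j\geq1$, $g=p/q$ and $q(\alpha)\neq0$. Then

$$r=\frac{g(\alpha)}{(x-\alpha)^j}+\frac{F_\alpha g}{(x-\alpha)^{j-1}}.$$

The first term has as a primitive a multiple of $\lambda_\alpha$ if $j=1$, or of $(x-\alpha)^{1-j}$ if $j>1$. By Proposition 1, the second can be written with denominator $(x-\alpha)^{j-1}q$, so the induction hypothesis applies to it. This proves the claim.

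Finally, if $f^{(k)}$ is rational on $I$, applying the claim $k$ times gives $w\in W$ with $w^{(k)}=f^{(k)}$. Then $f-\operatorname{Re}w$ has zero $k$th derivative on $I$. It is therefore a polynomial, and $f$ lies in the class. $\square$

**Proposition 5** *(Closure properties.)*

PROOF: It suffices to transform $(x,y)$ into an example of $g$. The transformation $L$ takes the logarithm of the second coordinate, and $Inv$ exchanges the coordinates. Together they produce all of the pairs $(X,Y)$ and $(Y,X)$, which settles the first case. For the second, $D\circ L(x,y)=(x,\ y'/y)$ where $y\ne0$, and $R\circ D\circ Inv(x,y)=(y,\ y')$ where $y'\neq0$. $\square$

**Proposition 6** *(The correction is necessary.)*

PROOF: The derivative is rational, so Proposition 2 gives the description. Suppose that on some interval

$$\log(x^2+2)+x+1=r+\sum_j P_j\log(a_jx+b_j)+\sum_j S_j\arctan(c_jx+d_j),$$

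where $r$ is rational, the $P_j$ and $S_j$ are real polynomials, and the constants are real. Continue both sides analytically along a loop that starts in the interval, avoids all singularities, and winds once around $i\sqrt2$ and around no other singularity.

Rational functions return unchanged. Each logarithm or arctangent changes by $2\pi i$ times the residue of its derivative at $i\sqrt2$. This residue is $1$ for $\log(x^2+2)$, is $0$ for each $\log(a_jx+b_j)$, and is $0$ or $\pm1/(2i)$ for each arctangent. Comparing the changes on the two sides gives

$$2\pi i=\pi\sum_j\epsilon_jS_j(x),\qquad \epsilon_j\in\{0,1,-1\}.$$

The right side is real for real $x$, a contradiction. $\square$
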